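# Singularity of perfect-model Navier–Stokes filters with respect to Gaussian and log-concave measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Most practical methods of data assimilation replace the filtering distribution by a Gaussian, or confine it to the span of an ensemble. In this paper we compare such approximations with the exact Bayesian filter for the Navier–Stokes equations on a torus of dimension $d=2$ or $3$, without model error. The initial condition has prior $\mathcal N(u_b,\beta A^{-\alpha})$, where $A$ is the Stokes operator, $\alpha>d-1$ and $u_b\in H^\alpha$. The force is known and lies in $L^2(0,T;H^r)$ with $r>d-2$. In three dimensions we condition on the existence of a strong solution.

We prove that, for every viscosity, every positive time and every posterior absolutely continuous with respect to the prior, the filter is singular with respect to every log-concave measure, and in particular every Gaussian. Under mesh refinement its Hellinger distance from the best log-concave approximation tends to the largest possible value. For unforced two-dimensional flow resolved up to wavenumber $N$, the relative entropy with respect to every log-concave measure is at least of order $N^4$. In that case we also show that no $D$-dimensional affine space represents typical states to better accuracy than $\exp(-C\sqrt D\log D)$. The proofs combine an abstract criterion for singularity with estimates on the forward model.

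## 1. Introduction

The Bayesian approach to data assimilation provides an exact answer to the problem of combining a model with observations. For the two-dimensional Navier–Stokes equations, Cotter, Dashti, Robinson and Stuart [7] constructed this answer on function space. Given a Gaussian prior $\mu_0$ on the initial velocity $u_0$, and finitely many noisy Eulerian or Lagrangian observations $y$, the posterior satisfies

$$\frac{d\mu^y}{d\mu_0}(u_0)\propto\exp(-\Phi(u_0;y)),\tag{1.1}$$

where $\Phi$ is the data misfit, and it is locally Lipschitz in $y$ in the Hellinger metric. The law $\pi$ of the velocity $u(T)$ under $\mu^y$ is the *filtering distribution*.

One purpose of that construction was to supply a standard by which practical filters could be judged. These filters usually rely on Gaussian approximations, for which, as is observed in [7], there is no general justification. This suggests three questions.

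(a) Does $\pi$, like $\mu^y$, have a density with respect to some Gaussian, so that a formula like (1.1) can be used again in the next assimilation cycle?

(b) How close to $\pi$, in the Hellinger metric, can a Gaussian come on a fine mesh, if its mean and covariance are tuned freely?

(c) Can a small, well-chosen ensemble represent the state as accurately as the full mesh?

For the Stokes equations with Eulerian data and Gaussian noise, $\pi$ is exactly Gaussian. We show that the nonlinearity changes this completely, however small the Reynolds number. We use the priors of [7], with the forces of its well-posedness theory and no model error. We also treat their three-dimensional analogues, conditioned on regularity (assumption 3.1).

Theorem 3.4 answers (a) and (b). The filter is singular with respect to every Gaussian, every log-concave measure, and every random series with independent standardized coefficients of uniformly bounded density. Its distance from each of these classes tends to the maximum under mesh refinement. For unforced two-dimensional flow, theorem 3.5 answers (c): up to logarithms, an ensemble needs as many members as the mesh has modes. Theorem 3.6 then quantifies the answer to (b).

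The mechanism is geometric. To accuracy $e^{-L}$, the states reached at time $T$ are described by about $L^{d/2}$ parameters. A log-concave measure which charges so thin a set must lie close to a *linear* space of comparable dimension. But interactions of $n$ waves of wavenumber $K$ produce wavenumber $nK$, at a cost of order $nK^2$ in the exponent rather than $n^2K^2$. The states therefore span too many directions. We construct these interactions about an arbitrary background flow, and we show that no set of positive prior probability can avoid them.

### 1.1. Literature in Bayesian filtering

Gaussian filters for the Navier–Stokes equations are compared numerically with the posterior in [15]. The ensemble Kalman filter [8] is proved in [4] to be accurate when the true filter is nearly Gaussian. Posterior consistency is established in [18], and [13] gives a Gaussian approximation of the posterior, in a Wasserstein metric, as the number of observations grows. Our results are compatible with approximation in such weaker metrics.

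The closest earlier result is that of Nikov and Tolomeo [19]. For Gaussian initial data they prove that, at almost every time, the law of the Navier–Stokes solution is singular with respect to the law of the heat flow with the same data. This excludes one natural Gaussian. Since different Gaussians on function space are typically mutually singular, it does not exclude a fitted one, which is what a filter uses. For the priors considered here we exclude all Gaussians and all log-concave measures, at every positive time and in the presence of a force. The conclusion is also uniform over approximations chosen afresh on each mesh.

The absence of model error matters. With suitable white-in-time forcing of power-law spectrum, the law of the two-dimensional velocity is equivalent to a Gaussian [5]; see [17] for the hyperviscous case.

### 1.2. Literature in fluid mechanics

The thinness of the set of states is classical. It follows from the Dirichlet quotient method [2, 14] and is closely related to approximate inertial manifolds [9]; lemma 5.1 is a version of this known argument. Upper bounds for linear approximation follow from spatial analyticity [11], and general upper bounds for holomorphic maps are given in [6]. What we need is a *lower* bound, valid on every set of positive probability.

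Our model interactions are terms of the Foias–Saut expansion [10]. We transplant them to a general flow using convex time weights of the kind familiar from backward uniqueness [1], in a construction of Lyapunov–Perron type. The passage from sets of positive probability to open sets uses an analytic family of operators, as in Stein's interpolation theorem [22].

### 1.3. Outline of the paper

Section 2 contains the abstract theory and makes no use of the Navier–Stokes equations. Section 3 applies it to data assimilation. Appendix 1, section 4, collects standard facts about the forward model. Appendix 2, section 5, contains the estimates on solutions.

## 2. Approximation of measures on function space

Let $(H,\|\cdot\|)$ be a real separable Hilbert space. Let $P_N$ be finite-rank orthogonal projections increasing to $P_\infty=I$, and write $\pi_N$ for the image of a probability measure $\pi$ under $P_N$. A subscript $\mathbb C$ denotes complexification.

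The *overlap* of two probability measures is

$$\mathsf o(\pi,\gamma)=\inf_E\{\pi(E)+\gamma(H\setminus E)\}=1-d_{\rm TV}(\pi,\gamma).$$

It vanishes exactly when the measures are mutually singular. With the Hellinger distance normalized as in [7], the Cauchy–Schwarz inequality gives

$$1\ge d_{\rm Hell}(\pi,\gamma)^2=1-\int\sqrt{d\pi\,d\gamma}\ \ge1-\sqrt{2\,\mathsf o(\pi,\gamma)}.\tag{2.1}$$

### 2.1. The approximating measures

Let $\gamma$ have finite second moment and mean $\bar u$. Let its covariance have eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ and orthonormal eigenvectors $\mathsf e_j$. Put

$$V_D(\gamma)=\bar u+{\rm span}\{\mathsf e_j:j\le D,\ \sigma_j>0\}.$$

**Definition 2.1.** The measure $\gamma$ is *$M$-diffuse* if, whenever $\sigma_D>0$, the vector $(\langle u-\bar u,\mathsf e_j\rangle/\sigma_j)_{j\le D}$ has, under $\gamma$, a density bounded by $\exp(MD^{4/3})$.

There are two main examples.

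*Log-concave measures.* These have finite second moments, and their non-degenerate finite-dimensional marginals have log-concave densities [3]. A log-concave density on $\mathbb R^D$ with identity covariance is bounded by $(CD)^{D/2}$, with $C$ absolute ([16], theorem 5.14). Hence all log-concave measures, degenerate or not, are $M$-diffuse for one absolute $M$. They include all Gaussians, and all posteriors obtained from a Gaussian prior and a convex misfit.

*Independent expansions.* Let $u=\bar u+\sum_j\xi_jv_j$, where $\sum\|v_j\|^2<\infty$ and the $\xi_j$ are independent, with mean zero, variance one and densities at most $M_0$. The $v_j$ need not be orthogonal. Every $D$-dimensional orthogonal projection of $(\xi_1,\dots,\xi_J)$ has density at most $(CM_0)^D$ ([21], theorem 1.1). Adding an independent remainder preserves a density bound. Letting $J\to\infty$ shows that the law of $u$ is $M$-diffuse, with $M$ depending only on $M_0$.

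### 2.2. A criterion for singularity

Fix $\theta\in(1/3,1]$. Call a compact set $\mathcal K\subset H$ *thin*, with constant $C_0$, if for every $L\ge1$ it is covered by at most $\exp(C_0L^{1+1/\theta})$ closed balls of radius $e^{-L}$.

**Assumption 2.2.** *The probability measure $\pi$ satisfies the following:*

(i) *for every $\delta>0$ there is a thin set $\mathcal K$ with $\pi(\mathcal K)\ge1-\delta$;*

(ii) *for every $a>0$, with the supremum taken over affine subspaces,*

$$\lim_{D\to\infty}\ \sup_{\dim V\le D}\pi\{u:{\rm dist}(u,V)\le e^{-aD^\theta}\}=0.$$

**Lemma 2.3.** *Given $C_0$ and $M$ there are $a>0$ and $D_0$ such that, if $\mathcal K$ is thin with constant $C_0$ and $\gamma$ is $M$-diffuse, then*

$$\sigma_D\,\gamma(\mathcal K)^{1/D}\le e^{-3aD^\theta}\qquad\text{for all }D\ge D_0.$$

**Proof.** We may assume $\sigma_D>0$. A ball of radius $e^{-L}$ has $\gamma$-measure at most $\exp(MD^{4/3})(2e^{-L}/\sigma_D)^D$. Take $L=(D/2C_0)^\theta$, so that $e^{DL/2}$ such balls cover $\mathcal K$. Then

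$$\sigma_D\,\gamma(\mathcal K)^{1/D}\le2\exp(MD^{1/3}-L/2).$$

Since $\theta>1/3$, this is at most $e^{-L/4}$ for large $D$. □

**Theorem 2.4.** *Let assumption 2.2 hold and fix $M$. Then $\pi$ is singular with respect to every $M$-diffuse measure, and*

$$\lim_{N\to\infty}\ \sup\{\mathsf o(\pi_N,\gamma):\gamma\text{ is }M\text{-diffuse}\}=0.$$

**Proof.** Fix $\delta\in(0,1)$, take $\mathcal K$ from (i), and take $a,D_0$ from lemma 2.3. Choose $D\ge D_0$ so large that, with $\varepsilon=e^{-2aD^\theta}$,

$$\varepsilon^{-2}\delta^{-2}\sum_{j>D}e^{-6aj^\theta}\le\delta,\qquad \sup_{\dim V\le D}\pi\{{\rm dist}(u,V)\le2\varepsilon\}\le\delta.$$

The second inequality is available by (ii). Next choose $N_0$ such that $\pi\{\|u-P_Nu\|>\varepsilon\}\le\delta$ for $N_0\le N\le\infty$.

Let $N$ lie in this range and let $\gamma$ be $M$-diffuse. The set $P_N\mathcal K$ is thin with the same constant as $\mathcal K$. If $\gamma(P_N\mathcal K)<\delta$, then $\mathsf o(\pi_N,\gamma)\le2\delta$.

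Otherwise lemma 2.3 gives $\sigma_j\le\delta^{-1}e^{-3aj^\theta}$ for $j\ge D$. By Chebyshev's inequality, the set $E=\{{\rm dist}(u,V_D(\gamma))\le\varepsilon\}$ has $\gamma(E)\ge1-\delta$. The choices of $D$ and $N_0$ give $\pi_N(E)\le2\delta$.

In both cases $\mathsf o(\pi_N,\gamma)\le3\delta$. Since $N=\infty$ is allowed, both assertions follow. □

### 2.3. Propagation of smallness from sets of positive probability

To verify assumption 2.2(ii) we must pass from a set of positive prior probability to an open set. We use the following form of the two-constants theorem of potential theory (see [20]).

**(TC)** *Let $G\subset\mathbb C$ be a domain containing a compact real interval $I$ and a point $\zeta_*$. Let $F$ be holomorphic on $G$, with values in a Hilbert space, and let $\|F\|\le1$. If $\|F\|\le\varepsilon<1$ on a subset of $I$ of length at least $c>0$, then $\|F(\zeta_*)\|\le\varepsilon^\kappa$, where $\kappa>0$ depends only on $G,I,\zeta_*$ and $c$.*

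Let $A\ge1$ be self-adjoint on $H$, with a basis of eigenvectors whose eigenvalues satisfy $\lambda_j\asymp j^{2/d}$. Write $H^s=D(A^{s/2})$, with norm $\|\cdot\|_s$. Let $\mu_0=\mathcal N(u_b,\beta A^{-\alpha})$ with $\alpha>1$ and $u_b\in H^\alpha$. Fix $0\le s_0<s<\alpha-d/2$, so that $\mu_0(H^s)=1$, and put $X=H^{s_0}$. We write $\mathsf B(v,\rho)$ and $\mathsf B_{\mathbb C}(v,\rho)$ for open balls in $X$ and $X_{\mathbb C}$.

**Theorem 2.5.** *Given $v\in H^s$ and $\rho,c>0$, there is $\kappa>0$ with the following property. Let $F$ be a holomorphic map from $\mathsf B_{\mathbb C}(v,10\rho)$ into a Hilbert space, with $\|F\|\le1$. If $\varepsilon\in(0,1)$ and the set*

$$E=\{x\in\mathsf B(v,\rho):\|F(x)\|\le\varepsilon\}$$

*has $\mu_0(E)\ge c$, then $\|F(v+h)\|\le\varepsilon^\kappa$ for all $h\in H^s_{\mathbb C}$ with $\|h\|_s\le\rho/2$.*

**Proof.** First let $h$ be real with $\|h\|_s\le\rho$, and put $x_0=v+h$. For $x\in H^s$ define

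$$x(\zeta)=x_0+(I-(4A)^\zeta)(x-x_0),\qquad\text{so that }x(0)=x_0.$$

Let $\mu_\zeta$ be the law of $x(\zeta)$ when $x\sim\mu_0$ and $\zeta\in[-2\alpha,-\alpha]$. In the coordinates in which $\mu_0$ is a product of standard Gaussians, $\mu_\zeta$ is the product of the laws $\mathcal N(b_j,(1-t_j)^2)$, where

$$t_j=(4\lambda_j)^\zeta\le\tfrac14,\qquad\sum t_j\le\sum\lambda_j^{-\alpha}<\infty,\qquad\sum b_j^2\le\beta^{-1}\|x_0-u_b\|^2.$$

Hence, uniformly in $\zeta$ and $h$,

$$\int\Big(\frac{d\mu_0}{d\mu_\zeta}\Big)^2d\mu_\zeta=\prod_j\frac{(1-t_j)^2}{\sqrt{2(1-t_j)^2-1}}\exp\Big(\frac{b_j^2}{2(1-t_j)^2-1}\Big)\le C.$$

The Cauchy–Schwarz inequality gives $\mu_\zeta(E)\ge c_1:=c^2/C$.

Choose $R$ with $\mu_0\{\|x-v\|_s>R\}<c_1/2$. By Fubini's theorem there is an $x$ with $\|x-v\|_s\le R$ such that $x(\zeta)\in E$ for $\zeta$ in a subset of $[-2\alpha,-\alpha]$ of length at least $c_1\alpha/2$. For any such $\zeta$ we have $\|x(\zeta)-x_0\|_X\le2\rho$, and therefore $\|x-x_0\|_X\le3\rho$.

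We also have $\|x-x_0\|_s\le R+\rho$. By interpolation there is $\zeta_0\in(0,(s-s_0)/2)$, independent of $h$ and $F$, such that $\|(4A)^{\zeta_0}(x-x_0)\|_X\le4\rho$. Thus $\zeta\mapsto x(\zeta)$ maps the half-plane ${\rm Re}\,\zeta<\zeta_0$ holomorphically into $\mathsf B_{\mathbb C}(v,10\rho)$. Applying (TC) to $F(x(\zeta))$ with $\zeta_*=0$ gives $\|F(v+h)\|\le\varepsilon^{\kappa_1}$, with $\kappa_1>0$ independent of $h$, $F$ and $\varepsilon$.

Now let $h=h_1+ih_2$ with $\|h\|_s\le\rho/2$. Apply (TC) to $F(v+h_1+\zeta h_2)$ on the disc $|\zeta|<2$, with $I=[-1,1]$ and $\zeta_*=i$. □

## 3. Filtering in fluid mechanics

Let $d\in\{2,3\}$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure. The unit torus of [7] differs only by a rescaling. From now on $H$ is the space of square-integrable, divergence-free vector fields of mean zero, $A$ is the Stokes operator, and $P_N$ is the projection onto wavenumbers $|k|\le N$. We study

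$$\frac{du}{dt}+\nu Au+B(u,u)=f,\qquad u(0)=u_0,\tag{3.1}$$

where $B(u,v)$ is the Leray projection of $u\cdot\nabla v$.

Let $\mathcal U$ be the set of initial data whose strong solution exists on $[0,T]$, and write $S(u_0)=u(T)$. The precise definition is in appendix 1, where the exponents $s_0<s$ are also fixed. When $d=2$, $\mathcal U$ is the whole space $X$.

**Assumption 3.1.** *The viscosity $\nu$ and the time $T$ are positive, and:*

(i) *the force $f$ is fixed and lies in $L^2(0,T;H^r)$ for some $r>d-2$;*

(ii) *$\mu_0=\mathcal N(u_b,\beta A^{-\alpha})$, with $\beta>0$, $\alpha>d-1$ and $u_b\in H^\alpha$;*

(iii) *$\pi$ is the image under $S$ of a probability measure $\mu\ll\mu_0$ with $\mu(\mathcal U)=1$.*

For $d=2$ one may take $\mu=\mu_0$, or the Eulerian or Lagrangian posterior of [7], theorems 3.4 and 3.8, for any data. The time $T$ need not be an observation time. For $d=3$ one may take any posterior absolutely continuous with respect to $\mu_0$ and conditioned on $\mathcal U$.

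Call $\mathsf B(v,\rho)\subset\mathcal U$ *admissible* if:

- $v$ is a trigonometric polynomial;
- $S$ extends to a bounded holomorphic map $\mathsf B_{\mathbb C}(v,10\rho)\to H_{\mathbb C}$;
- the solutions with data in $\mathsf B(v,\rho)$ are uniformly bounded in $H^{1+r}$ on $[T/2,T]$.

By lemma 4.1, countably many admissible balls cover $\mathcal U$.

### 3.1. Eulerian and Lagrangian filters with a general force

**Lemma 3.2.** *Let assumption 3.1 hold and let $\delta\in(0,1)$. There are finitely many admissible balls, and constants $C,\kappa>0$, with the following property. Let $\mathcal L$ be a linear operator on $H$ of norm at most one, let $g\in H$, and let $\varepsilon\in(0,1)$. If $\pi\{\|\mathcal Lu-g\|\le\varepsilon\}>\delta$, then for one of these balls $\mathsf B(v,\rho)$,*

$$\|\mathcal L(S(v+h)-S(v))\|\le C\varepsilon^\kappa\qquad\text{for all }h\in H^s_{\mathbb C}\text{ with }\|h\|_s\le\rho/2.\tag{3.2}$$

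**Proof.** Choose $J$ admissible balls whose union has $\mu$-measure at least $1-\delta/2$. In one of them the event $\|\mathcal LS(x)-g\|\le\varepsilon$ has $\mu$-measure at least $\delta/(2J)$. By absolute continuity its $\mu_0$-measure is at least some $c>0$ depending only on $\delta/(2J)$ and $\mu$.

Let $x_*$ belong to this event, and let $C_1\ge1$ bound $\|S\|$ on the $J$ complex balls. Apply theorem 2.5 to $F=\mathcal L(S-S(x_*))/(2C_1)$, at $v+h$ and at $v$, and subtract. □

**Lemma 3.3.** *Under assumption 3.1, $\pi$ satisfies assumption 2.2 with $\theta=2/d$.*

**Proof.** Part (i) follows from lemmas 4.1 and 5.1.

Suppose that (ii) fails. Then there are $a>0$ and $\delta\in(0,1)$ such that, for arbitrarily large $D$, some affine space $V$ of dimension at most $D$ satisfies

$$\pi\{{\rm dist}(u,V)\le e^{-aD^{2/d}}\}>\delta.$$

Let $\Pi$ be the orthogonal projection onto the linear space parallel to $V$. Lemma 3.2 gives (3.2) with $\mathcal L=I-\Pi$ and $\varepsilon=e^{-aD^{2/d}}$. Passing to a subsequence, we may assume that the ball does not depend on $D$.

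Let $C_*$ be the constant of lemma 5.3 for the centre $v$ of this ball. Fix an integer $n>32C_*/(\kappa a)$ and put $K=\lceil(2D)^{1/d}/n\rceil$. For large $D$,

$$(n+1)C_*K^2\le16C_*D^{2/d}/n\le\tfrac12\kappa aD^{2/d}.$$

Lemma 5.3 supplies at least $(nK)^d\ge2D$ orthonormal vectors $\phi$. To each corresponds a Taylor coefficient $w$, of order $n+1$, with $\|w-c\phi\|\le|c|/4$ and $|c|\ge K^{-n-1}$. Cauchy's estimate on the bidisc of radius $e^{-C_*K^2}$, together with (3.2), gives

$$\|(I-\Pi)w\|\le C\exp\big((n+1)C_*K^2-\kappa aD^{2/d}\big)\le C\exp\big(-\tfrac12\kappa aD^{2/d}\big).$$

For large $D$ this is below $|c|/4$. Hence $\|(I-\Pi)\phi\|\le1/2$ for each $\phi$, and

$$D\ge{\rm tr}\,\Pi\ge\sum_\phi\|\Pi\phi\|^2\ge\tfrac34\cdot2D,$$

which is impossible. □

Theorem 2.4, lemma 3.3 and (2.1) now give the main result.

**Theorem 3.4.** *Let assumption 3.1 hold. Then the filtering distribution $\pi$ is singular with respect to every log-concave probability measure on $H$, and in particular every Gaussian. Moreover*

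$$\lim_{N\to\infty}\ \inf_{\gamma\ \text{log-concave}}d_{\rm Hell}(\pi_N,\gamma)=1.$$

*For each $M$, both assertions remain true with 'log-concave' replaced by '$M$-diffuse'.*

It follows that $\pi$ is singular with respect to every countable mixture of Gaussians, and every measure having a density with respect to such a mixture. In particular, no representation of the form (1.1), with a Gaussian reference measure, holds for the velocity at a positive time.

### 3.2. Ensemble size and relative entropy for unforced flow

**Theorem 3.5.** *Let assumption 3.1 hold with $d=2$ and $f=0$. For each $\delta\in(0,1)$ there is $C$ such that, for all $N\ge5$ and every affine space $V$ with $\dim V\le N^2/8$,*

$$\pi\{{\rm dist}(P_Nu,V)\le N^{-CN}\}\le\delta.\tag{3.3}$$

*Consequently, after increasing $C$, for all $D\ge2$,*

$$\sup_{\dim V\le D}\pi\{{\rm dist}(u,V)\le e^{-C\sqrt D\log D}\}\le\delta.\tag{3.4}$$

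**Proof.** Suppose that $\pi\{{\rm dist}(P_Nu,V)\le\varepsilon\}>\delta$ with $\varepsilon\in(0,1)$. Then (3.2) holds with $\mathcal L=(I-\Pi)P_N$, where $\Pi$ is as in the preceding proof.

Since $\mathcal U=X$, the map $S$ is bounded and holomorphic on a complex neighbourhood of the segment from $0$ to $v$. For small $h\in H^s_{\mathbb C}$, apply (TC) to a constant multiple of $\mathcal L(S(\zeta v+h)-S(v))$, taking for $I$ a short interval about $1$ and $\zeta_*=0$. This gives

$$\|\mathcal L(S(h)-S(0))\|\le C\varepsilon^{\kappa'}\qquad\text{for }\|h\|_s\le\rho',$$

with constants independent of $N$, $V$ and $\varepsilon$.

There are at least $N^2/4$ wavevectors with $1\le k_1,k_2\le N/\sqrt2$. For each of them, lemma 5.4 and Cauchy's estimate give

$$\|(I-\Pi)\phi_k\|\le N^{C'N}\varepsilon^{\kappa'}.$$

By the trace argument of lemma 3.3, the left side exceeds $1/2$ for at least one $k$. Thus $\varepsilon>N^{-CN}$ for a suitable $C$, which proves (3.3).

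For (3.4), take $N$ of order $\sqrt D$ and use ${\rm dist}(P_Nu,P_NV)\le{\rm dist}(u,V)$. □

Spatial analyticity [11] gives $\|u-P_Nu\|\le Ce^{-N/C}$ with probability at least $1-\delta$. The exponent in (3.4) is therefore sharp up to the logarithm. Since $V$ is arbitrary, the bound applies to the span of any ensemble and to any basis of empirical orthogonal functions, even if these are chosen after the data are seen.

**Theorem 3.6.** *Let assumption 3.1 hold with $d=2$ and $f=0$, and let $\delta\in(0,1)$. There are $c>0$ and $N_0$ such that, for $N\ge N_0$ and every log-concave $\gamma$ on $P_NH$, some set $E$ satisfies*

$$\pi_N(E)\ge1-\delta,\qquad\gamma(E)\le e^{-cN^4}.$$

*In particular, the relative entropy satisfies $D_{\rm KL}(\pi_N\|\gamma)\ge(1-\delta)cN^4-\log2$.*

**Proof.** Take a thin set $\mathcal K$ with $\pi(\mathcal K)\ge1-\delta$, take $a$ from lemma 2.3 with $\theta=1$, and put $D=\lfloor N^2/8\rfloor$. If $\gamma(P_N\mathcal K)\le e^{-aD^2}$, let $E=P_N\mathcal K$.

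Otherwise lemma 2.3 gives $\sigma_D\le e^{-2aD}$. The root mean square of ${\rm dist}(u,V_D(\gamma))$ under $\gamma$ is then at most $CNe^{-2aD}$. By Borell's lemma [3], a seminorm of a log-concave vector exceeds $t$ times its root mean square with probability at most $Ce^{-t/C}$. Hence, for large $N$, the set

$$E=\{{\rm dist}(u,V_D(\gamma))>N^{-CN}\}$$

has $\gamma(E)\le e^{-aD^2}$, while $\pi_N(E)\ge1-\delta$ by (3.3).

The last assertion follows from $D_{\rm KL}(\pi_N\|\gamma)\ge\pi_N(E)\log(1/\gamma(E))-\log2$. □

## 4. Appendix 1: The forward model

We may decrease $r$ so that $d-2<r<d/2$. Fix

$$d/2-1<s_0<s<\min\{\alpha-d/2,\ r+1-d/2\},\qquad X=H^{s_0}.$$

The set $\mathcal U$ consists of the $u_0\in X$ for which (3.1) has a mild solution in $C([0,T];X)$. For $d=2$ we have $\mathcal U=X$ ([7], lemma 5.2).

We extend $B$ complex-bilinearly. Its Fourier coefficients satisfy

$$|\widehat{B(u,v)}_k|\le|k|\sum_l|\hat u_l||\hat v_{k-l}|.\tag{4.1}$$

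For non-zero wavevectors $l$ in a fixed oriented plane, let $l^\perp$ be the rotation of $l$ through a right angle in that plane. Put $\phi_l=|l|^{-1}l^\perp e^{il\cdot x}$. Direct calculation gives $B(\phi_p,\phi_p)=0$ and, for $p+l\ne0$,

$$B(\phi_p,\phi_l)+B(\phi_l,\phi_p)=i\,g(p,l)\,\phi_{p+l},\qquad g(p,l)=\frac{(p^\perp\cdot l)(|l|^2-|p|^2)}{|p||l||p+l|}.\tag{4.2}$$

**Lemma 4.1.** *The set $\mathcal U$ is open and is covered by countably many admissible balls. If $v\in\mathcal U$ is a trigonometric polynomial and $U$ is the solution with data $v$, then*

$$M_U:=\sum_k(1+|k|)^s\sup_{0\le t\le T}|\hat U_k(t)|<\infty.$$

**Proof.** The Sobolev product rule gives

$$\|e^{-\nu tA}B(u,v)\|_X\le Ct^{-(1+d/2-s_0)/2}\|u\|_X\|v\|_X,$$

and the singularity is integrable. The mild form of (3.1) is therefore a polynomial equation in $C([0,T];X_{\mathbb C})$. Its linearization is the identity plus a weakly singular Volterra operator, and so is invertible. By the holomorphic implicit function theorem, the solution is a bounded holomorphic function of the data on a complex ball about each point of $\mathcal U$.

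Standard parabolic smoothing [12, 23] bounds the real solutions with these data in $L^\infty(T/2,T;H^{1+r})\cap L^2(T/2,T;H^{2+r})$. For smooth data the same regularity holds on $[0,T]$. Since trigonometric polynomials are dense and $X$ is separable, the first assertion follows.

Because $H^{1+r}$ is an algebra, $\psi=f-B(U,U)$ lies in $L^2(0,T;H^r)$. Duhamel's formula gives

$$\sup_t|\hat U_k(t)|\le|\hat v_k|+C|k|^{-1}\|\hat\psi_k\|_{L^2(0,T)}.$$

The bound on $M_U$ follows by the Cauchy–Schwarz inequality, since $1+r-s>d/2$. □

## 5. Appendix 2: Estimates on solutions

### 5.1. Differences of solutions

**Lemma 5.1.** *The closure in $H$ of the image under $S$ of a finite union of admissible balls is thin, with $\theta=2/d$.*

**Proof.** Let $w=u-\tilde u$ be the difference of two solutions with data in the union, and suppose $w(T)\ne0$. By forward uniqueness, $w$ does not vanish at earlier times. On $[T/2,T]$,

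$$w'+\nu Aw=\psi:=-B(u,w)-B(w,\tilde u),\qquad\|\psi\|\le C\|w\|_1,$$

because $1+r>d/2$. The quotient $Q=\|w\|_1^2/\|w\|^2$ satisfies

$$\tfrac12Q'=\frac{-\nu\|(A-Q)w\|^2+\langle\psi,(A-Q)w\rangle}{\|w\|^2}\le CQ.$$

Thus $Q(t)\ge Q(T)/C$ on $[T/2,T]$. Integrating $(\log\|w\|)'\le-\nu Q/2+C$ over this interval gives

$$Q(T)\le C\big(1+\log^+\|w(T)\|^{-1}\big).$$

If $\|w(T)\|\ge e^{-L}$ with $L\ge1$, it follows that $\|P_Nw(T)\|\ge\|w(T)\|/2$ for $N=C'\sqrt L$. So $P_N$ maps any $e^{-L}$-separated set of states injectively onto an $e^{-L}/2$-separated subset of a ball of fixed radius, in dimension at most $CL^{d/2}$. Such a set has at most $\exp(CL^{1+d/2})$ points. A maximal separated set gives the required covering. □

### 5.2. A weighted right inverse for the Stokes system

Fix $K\ge1$, an interval $J=[T-\tau,T]\subset[0,T]$ and a number $\eta>0$. Put $b(t)=(e^{\eta(T-t)}-1)/\eta$, so that $b(t)\ge T-t$ and $b(T)=0$. For fields whose Fourier coefficients are continuous on $J$, and for $\ell\ge0$, define

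$$[y]_\ell=\sum_k(1+|k|/K)^s\sup_{t\in J}e^{-\ell b(t)}|\hat y_k(t)|.$$

Then $\|y(T)\|\le[y]_\ell$. The weight in $k$ is submultiplicative, so (4.1) gives

$$[A^{-1/2}B(y,y')]_{\ell+\ell'}\le[y]_\ell\,[y']_{\ell'}.\tag{5.1}$$

**Lemma 5.2.** *For each $\ell>0$ there is a linear operator $R_\ell$ such that $(\partial_t+\nu A)R_\ell\psi=\psi$ on $J$ and*

$$[R_\ell\psi]_\ell\le\Gamma(\eta,\ell)\,[A^{-1/2}\psi]_\ell,\qquad\Gamma(\eta,\ell)=4\nu^{-1/2}(\eta^{-1/2}+\ell^{-1/2}).$$

**Proof.** Put $\Lambda(t)=-\ell b'(t)=\ell e^{\eta(T-t)}$, which is decreasing. For a wavevector $k$ let $\lambda=\nu|k|^2$ and $\ell_k=\max\{\lambda,\ell\}$. Let $t_k$ be the point of $J$ at which $\Lambda$ is closest to $\lambda$. Define $y=R_\ell\psi$ by

$$\hat y_k(t)=\int_{t_k}^te^{-\lambda(t-t')}\hat\psi_k(t')\,dt'.$$

We have $\Lambda\le\lambda$ to the right of $t_k$ and $\Lambda\ge\lambda$ to the left. After inserting the weights, the kernel is therefore

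$$\exp\Big(-\Big|\int_{t'}^t|\lambda-\Lambda|\,\Big|\Big).$$

Whether $t_k$ is an interior point or an endpoint, the inequality $|1-e^{-x}|\ge\frac12\min\{1,|x|\}$ gives

$$|\lambda-\Lambda(t)|\ge\tfrac12\ell_k\min\{1,\eta|t-t_k|\}.$$

Since $t'$ lies between $t_k$ and $t$, the kernel is at most $\exp(-\frac14\ell_k\min\{x,\eta x^2\})$, where $x=|t-t'|$. Its integral in $t'$ is at most $4/\ell_k+2/\sqrt{\eta\ell_k}$. As $|k|\le\sqrt{\ell_k/\nu}$, this is at most $\Gamma(\eta,\ell)/|k|$. □

### 5.3. Taylor coefficients of high frequency

The essential point in the next lemma is that $C_*$ does not depend on $n$.

**Lemma 5.3.** *Let $v\in\mathcal U$ be a trigonometric polynomial. There is a constant $C_*$ such that the following holds for every integer $n\ge1$, every $\rho>0$ and every integer $K\ge K_0(n,\rho)$. There are at least $(nK)^d$ orthonormal vectors $\phi\in H_{\mathbb C}$, and for each of them a polynomial $h:\mathbb C^2\to H^s_{\mathbb C}$ with $h(0)=0$, such that:*

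(i) *$\|h(z)\|_s\le\rho/2$ whenever $|z_1|,|z_2|\le e^{-C_*K^2}$;*

(ii) *the coefficient $w$ of $z_1^nz_2$ in the Taylor series of $S(v+h(z))$ satisfies $\|w-c\phi\|\le|c|/4$, for a scalar $c$ with $|c|\ge K^{-n-1}$.*

**Proof.** Let $U$ be the solution with data $v$, and put $\mathcal By=B(U,y)+B(y,U)$. By (5.1),

$$[A^{-1/2}\mathcal By]_\ell\le2M_U[y]_\ell.\tag{5.2}$$

We use the non-zero multi-indices $m=(m_1,m_2)$ with $0\le m_1\le n$ and $m_2\in\{0,1\}$. For a family $y=(y_m)$ write

$$\mathcal Q_m(y)=\sum_{m'+m''=m}B(y_{m'},y_{m''}),$$

which involves only indices of lower order than $m$. We shall solve the system

$$(\partial_t+\nu A+\mathcal B)w_m+\mathcal Q_m(w)=0\tag{5.3}$$

on $[0,T]$, leaving the initial values free. Constants $C_n$ may depend on $n$, $\nu$, $T$ and $U$, but not on $K$ or on the wavevectors chosen below.

*Step 1: the system without background flow.* Let $K\ge2n$, and choose

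$$p\in\{K,\dots,2K\}^d,\qquad q\in(8K,0,\dots,0)+\{0,\dots,n-1\}^d.$$

The vectors $np+q$ are all distinct, and there are at least $(nK)^d$ of them. We use (4.2) in the plane spanned by $p$ and $q$, and take $\phi=\phi_{np+q}$. Note that

$$|p|\le4K,\qquad8K\le|q|\le9K,\qquad p\cdot q\ge8K^2,\qquad|p^\perp\cdot q|\ge7K^2.$$

When $\mathcal B$ is omitted, (5.3) has the solution

$$Y_{(1,0)}=e^{\nu|p|^2(T-t)}\phi_p,\qquad Y_{(j,1)}=c_j\,e^{\nu(j|p|^2+|q|^2)(T-t)}\phi_{jp+q},$$

with $Y_{(j,0)}=0$ for $j\ge2$. Here $c_0=1$ and

$$\nu\big(j(j-1)|p|^2+2j\,p\cdot q\big)c_j=-i\,g\big(p,(j-1)p+q\big)\,c_{j-1}.$$

The factor on the left is comparable to $K^2$, and $|g|$ is comparable to $K$, with constants depending on $n$. Hence

$$C_n^{-1}K^{-j}\le|c_j|\le C_nK^{-j},\qquad0\le j\le n.\tag{5.4}$$

*Step 2: a short final interval.* Put $\epsilon=(\log K)/K$. Use the norms of subsection 5.2 with $\tau=\epsilon^2$ and $\eta=1/\tau$, and set $\ell=100\nu K^2$. Then

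$$\Gamma(\eta,|m|\ell)\le C\epsilon,\qquad[Y_m]_{|m|\ell}\le C_n\epsilon^{|m|-1}.$$

Define $y_m=Y_m+e_m$, in order of increasing $|m|$, by

$$e_m=-R_{|m|\ell}\big(\mathcal Be_m+\mathcal BY_m+\mathcal Q_m(y)-\mathcal Q_m(Y)\big).$$

For large $K$ this linear equation for $e_m$ is solved by a Neumann series, by (5.2) and lemma 5.2. Suppose that $[e_{m'}]_{|m'|\ell}\le C_n\epsilon^{|m'|}$ at all lower orders. Then (5.1) gives

$$[A^{-1/2}(\mathcal Q_m(y)-\mathcal Q_m(Y))]_{|m|\ell}\le C_n\epsilon^{|m|-1}.$$

By induction, therefore, $[e_m]_{|m|\ell}\le C_n\epsilon^{|m|}$ for every $m$. The family $y$ solves (5.3) on $[T-\tau,T]$, and

$$\|y_{(n,1)}(T)-c_n\phi\|\le C_n\epsilon^{n+1}=o(K^{-n}).\tag{5.5}$$

Since $b(t)\le2(T-t)$ on this interval, we also have

$$\sum_k(1+|k|/K)^s\sup_{T-\tau\le t\le T}e^{-2|m|\ell(T-t)}|\hat y_{m,k}(t)|\le C_n.\tag{5.6}$$

*Step 3: continuation back to time zero.* Keep the numbers $\tau$ and $\ell$ of step 2. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ for $t\le T-\tau$ and to $1$ for $t\ge T-\tau/2$, with $|\chi'|\le4/\tau$. The family $\chi y$ satisfies (5.3) on $[0,T]$ up to the residual

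$$\psi_m=\chi'y_m+(\chi^2-\chi)\mathcal Q_m(y),$$

which is supported where $\tau/2\le T-t\le\tau$.

Now use the norms and operators of subsection 5.2 on $J=[0,T]$. Take for $\eta$ a fixed number so large that $8M_U(\nu\eta)^{-1/2}\le1/4$. This choice does not depend on $n$ or $K$. For large $K$ we have $2M_U\Gamma(\eta,3|m|\ell)\le1/2$. From (5.6) and $b(t)\ge T-t$,

$$[\chi y_m]_{3|m|\ell}\le C_n,\qquad[A^{-1/2}\psi_m]_{3|m|\ell}\le C_n\epsilon',\qquad\epsilon':=\tau^{-1}e^{-\ell\tau/2}.$$

Since $\ell\tau=100\nu(\log K)^2$, the number $\epsilon'$ decays faster than every power of $K$.

Define $w_m=\chi y_m+e_m'$ by

$$e_m'=-R_{3|m|\ell}\big(\mathcal Be_m'+\psi_m+\mathcal Q_m(w)-\mathcal Q_m(\chi y)\big).$$

A Neumann series and induction on $|m|$ give $[e_m']_{3|m|\ell}\le C_n\epsilon'$. Thus $(w_m)$ solves (5.3) on $[0,T]$, with $w_m\in C([0,T];H^s_{\mathbb C})$. By (5.4) and (5.5), for large $K$,

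$$\|w_{(n,1)}(T)-c_n\phi\|\le|c_n|/4,\qquad|c_n|\ge K^{-n-1}.\tag{5.7}$$

*Step 4: the initial data.* Put $C_1=300\nu b(0)+1$, with $b$ as in step 3, and $C_*=C_1+1$. For large $K$,

$$\|w_m(0)\|_s\le C_nK^se^{3|m|\ell b(0)}\le e^{|m|C_1K^2}.$$

Let $h(z)=\sum_mz^mw_m(0)$. On the bidisc in (i) we have $\|h(z)\|_s\le2(n+1)e^{-K^2}$, which proves (i) for large $K$.

The Taylor coefficients in $z$ of the solution of (3.1) with data $v+h(z)$ satisfy (5.3) in mild form, with initial values $w_m(0)$. By uniqueness for the linearized equation and induction on $|m|$, they are the $w_m$. Hence (ii) is (5.7). □

### 5.4. Taylor coefficients for unforced flow

**Lemma 5.4.** *Let $d=2$ and $f=0$, and write $p_1=(1,0)$, $p_2=(0,1)$. Let $k_1,k_2\ge1$ and $|k|\le N$, where $N\ge2$. Then the coefficient of $z_1^{k_1-1}z_2^{k_2-1}z_3$ in*

$$S\big(z_1\phi_{p_1}+z_2\phi_{p_2}+z_3\phi_{(1,1)}\big)$$

*is a multiple of $\phi_k$ of norm at least $N^{-CN}$, where $C=C(\nu,T)$.*

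**Proof.** Since $g(p_1,p_2)=0$, the solution for $z_3=0$ is $e^{-\nu t}(z_1\phi_{p_1}+z_2\phi_{p_2})$.

Take $l^\perp=(-l_2,l_1)$. For $l_1,l_2\ge1$, formula (4.2) gives $g(p_1,l)\ge1/4$ and $g(p_2,l)\le-1/4$. The coefficient in question, at time $t$, is therefore $(-i)^{k_1-1}i^{k_2-1}a_k(t)\phi_k$, where

$$a_k'+\nu|k|^2a_k=e^{-\nu t}\sum_{j=1}^2|g(p_j,k-p_j)|\,a_{k-p_j}.$$

Here $a_{(1,1)}=e^{-2\nu t}$, all other $a_k$ vanish initially, and $a_l=0$ unless $l_1,l_2\ge1$.

Every term in the iterated Duhamel formula is non-negative. Retain a single monotone lattice path from $(1,1)$ to $k$; it has $n\le2N$ steps. Restrict the time spent at each vertex after the first to $[0,T/N^2]$. This gives

$$a_k(T)\ge e^{-2\nu T}\Big(\frac{Te^{-2\nu T}}{4N^2}\Big)^n\ge N^{-CN}.\qquad\square$$

## 6. Conclusions

This paper makes two contributions.

(A) We have given a criterion under which a measure on function space is singular with respect to all log-concave measures, uniformly under mesh refinement (theorem 2.4). Theorem 2.5 reduces its main hypothesis to a question about Taylor coefficients of the forward map.

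(B) We have verified the criterion for the Navier–Stokes equations with a known force and a power-law Gaussian prior, conditioning on regularity in three dimensions (theorem 3.4). For unforced two-dimensional flow we have also bounded from below the size of an accurate ensemble and the information lost by any log-concave approximation (theorems 3.5 and 3.6).

In this setting, a justification of Gaussian filters which survives mesh refinement must use a metric weaker than the Hellinger metric. We have not treated the Ornstein–Uhlenbeck model error of [7], for which the proof of lemma 5.1 does not apply. Nor have we obtained the rates of subsection 3.2 for a general force.
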